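# Almost Navigable Graphs of Optimal Size and in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A search graph is $\gamma$-almost navigable if each node has out-edges leading closer to a $\gamma$ fraction of the other data points. Avi and Musco showed that every $n$-point dataset has such a graph of average degree $\frac{4}{1-\gamma}$. They also showed that degree $O(\frac1{1-\gamma})$ is achievable, with failure probability $\delta$, using $O(\frac{n}{1-\gamma}\log\frac n\delta)$ distance computations. Waizer and Danieli then determined the optimal degree up to a constant factor. The exact degree and the optimal construction time remained open.

We lower the degree bound to $1+\gamma\lceil\frac{\gamma}{1-\gamma}\rceil\le\frac1{1-\gamma}$. For every fixed $\gamma\in(0,1)$, this is the exact worst-case value as $n\to\infty$. We also remove the $\log n$ factor from the construction: degree $O(\frac1{1-\gamma})$ is achievable in time $O(\frac{n}{1-\gamma}\log\frac1{(1-\gamma)\delta})$. We prove a matching lower bound for algorithms with black-box access to distances.

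Finally, we show that the two improvements cannot be combined. For $\gamma$ near $1$ and any constant $C<2$, reaching degree $\frac{C}{1-\gamma}$ requires the $\log n$ factor.

## 1 Introduction

Graph-based indices such as HNSW [15] and DiskANN [18] answer nearest neighbor queries by walking through a directed graph whose nodes are the data points. In the basic version, *greedy search*, each step goes to the out-neighbor nearest the query, and the walk ends when no out-neighbor is an improvement. Such an index has two up-front costs: the edges that must be stored and the time needed to choose them.

Throughout, $P$ is a set of $n\ge2$ points. The distance function $d$ is symmetric, with $d(p,p)=0$ and $d(p,r)>0$ for $p\ne r$. It need not satisfy the triangle inequality. As in [2, 20], different pairs of distinct points have different distances. Algorithms access $d$ as a black box that takes time $T\ge1$ per call. Arithmetic and uniform sampling take unit time.

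### 1.1 Almost Navigability

An edge $(v,u)$ *covers* a target $r$ if $d(u,r)<d(v,r)$. A node $v$ *misses* a target $r\ne v$ if none of its out-edges covers $r$. A graph is *navigable* if no node misses any target. In the worst case this requires $\Theta(n^{3/2})$ edges [8, 9, 20], and even roughly approximating the sparsest navigable graph requires $\Omega(n^2)$ distance queries [14]. Avi and Musco [2] proposed a cheaper property.

**Definition 1 ([2]).** For $\gamma\in[0,1]$, a directed graph on $P$ is *$\gamma$-almost navigable* if every node misses at most $(1-\gamma)(n-1)$ targets.

We assume $\gamma<1$ and write $\varepsilon=1-\gamma$. Avi and Musco prove that average out-degree $4/\varepsilon$ always suffices. They also construct a graph of average out-degree $O(1/\varepsilon)$ in time $O(nT\log(n/\delta)/\varepsilon)$, with probability $1-\delta$.

*Limitations of Known Bounds.* Waizer and Danieli [20] showed that, for small $\varepsilon$, the worst-case average degree is $\Theta(\min\{1/\varepsilon,\sqrt n\})$. Their lower bound has an unspecified constant, and their upper bound is $\min\{4/\varepsilon,2\sqrt n\}$. To our knowledge, the running time of [2] has been neither improved nor shown to be necessary. Its logarithm comes from a union bound: Definition 1 constrains every node, so each node is tested with error probability below $1/n$.

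### 1.2 Our Contributions

Our first result identifies the worst-case degree. Let
$$D(\gamma)=1+\gamma\left\lceil\frac{\gamma}{1-\gamma}\right\rceil .$$

**Theorem 1.** *(a) For every $P$, $d$ and $\gamma\in[0,1)$, there is a $\gamma$-almost navigable graph of average out-degree at most $D(\gamma)\le\frac1{1-\gamma}$. It can be found in deterministic polynomial time.*

*(b) For every fixed $\gamma\in(0,1)$, there are $n$-point Euclidean datasets on which every $\gamma$-almost navigable graph has average out-degree at least $D(\gamma)-o(1)$ as $n\to\infty$.*

For $\gamma=0.995$, a value used in the experiments of [2], the guarantee falls from $800$ to $199.005$. The proof, in Section 2.1, applies the clique argument of [2, 8] to the nodes of largest degree, with the clique size determined by the degree sequence.

Our second result makes the construction time linear in $n$.

**Theorem 2.** *There is an algorithm that, given $P$, $d$, $\gamma\in[0,1)$ and $\delta\in(0,\frac12]$, runs in time $O\left(\frac{nT}{\varepsilon}\log\frac1{\varepsilon\delta}\right)$ and, with probability at least $1-\delta$, returns a $\gamma$-almost navigable graph of average out-degree $O(1/\varepsilon)$.*

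Theorem 2 is proved in Section 2.2. There is too little time to test each node reliably, so we look for one set of $O(1/\varepsilon)$ *hubs* that works as the out-neighborhood of every other node. Thorup and Zwick's center selection [19] gives such a set with an extra $\log n$ factor in its size, and Chen and Zhang [6] use it to build navigable graphs. If targets are viewed as voters who rank points by distance, a hub set is an *approximately stable committee*. Jiang, Munagala and Wang [13] showed that such committees of size $O(1/\varepsilon)$ exist; see [4, 16] for better constants.

The new difficulty is to find hubs that also work for the nodes our cheap tests overlook. We show that it suffices to combine the hubs from three independent rounds of tests. This step is inspired by the use of three independent learners to remove a logarithm in PAC learning [1].

*Limits on Fast Construction.* In Section 2.3 we prove two lower bounds.

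**Theorem 3.** *Let $\delta\le\frac13$ and $\Delta\le n/64$. Suppose a randomized algorithm makes at most $Q$ distance queries and, on every $n$-point Euclidean dataset, returns a $\gamma$-almost navigable graph of average out-degree at most $\Delta$ with probability at least $1-\delta$.*

*(a) If $\varepsilon$ and $1/n$ are below an absolute constant, then $Q=\Omega\left(\min\{n^2,\frac n\varepsilon\log\frac1{\varepsilon\delta}\}\right)$.*

*(b) Fix $\eta\in(0,1)$. If $\Delta\le(2-\eta)/\varepsilon$, and $\varepsilon$ and $1/n$ are below a constant depending on $\eta$, then $Q=\Omega_\eta\left(\min\{n^2,\frac n\varepsilon\log\frac n\delta\}\right)$.*

Together with Proposition 7 below, these results determine the query complexity for a degree budget of $C/\varepsilon\le n/64$ in two ranges of the constant $C$. The table assumes $\varepsilon$ is small, and both entries are capped at $n^2$.

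| Constant $C$ | Distance queries |
|---|---|
| $1<C<2$ | $\Theta\left(\frac n\varepsilon\log\frac n\delta\right)$ |
| $C$ sufficiently large | $\Theta\left(\frac n\varepsilon\log\frac1{\varepsilon\delta}\right)$ |

## 2 Optimal Almost Navigable Graphs

We now prove the three theorems in order. We use the following Chernoff bounds for a binomial variable $X$ of mean $\mu$:
$$\Pr[X\le(1-\lambda)\mu]\le e^{-\lambda^2\mu/2}\quad(\lambda\ge0),\qquad \Pr[X\ge2\mu']\le e^{-\mu'/3}\quad(\mu'\ge\mu).$$

### 2.1 Almost Navigable Graphs of Optimal Degree

**Theorem 1 (restated).** *Average out-degree $D(\gamma)\le1/\varepsilon$ is always achievable in deterministic polynomial time. For fixed $\gamma\in(0,1)$, some Euclidean datasets require $D(\gamma)-o(1)$.*

Let $K=\lceil\gamma/\varepsilon\rceil=\lceil1/\varepsilon\rceil-1$, the largest integer strictly below $1/\varepsilon$. Then $D(\gamma)=1+\gamma K\le1+\gamma/\varepsilon=1/\varepsilon$. Let $b=\lfloor\varepsilon(n-1)\rfloor$ be the number of targets a node may miss. For $v\in S\subseteq P$, define the *cell*
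$$U_{S,v}=\{r\in P\setminus S: v\text{ is the point of }S\text{ nearest to }r\}.$$
The cells of $S$ partition $P\setminus S$.

**Claim 4.** *For $v\in S$, there is an out-neighborhood of size $|S|-1+\max\{0,|U_{S,v}|-b\}$ with which $v$ misses at most $b$ targets.*

*Proof.* With out-neighborhood $S\setminus\{v\}$, the node $v$ misses exactly $U_{S,v}$. If this cell has more than $b$ points, add direct edges to all but $b$ of them. ∎

*Proof of Theorem 1(a).* Start from the complete graph and repeat the following steps.

1. Let $h$ be the largest integer such that at least $h$ nodes have out-degree at least $h$. Let $S$ consist of $h$ nodes of largest out-degree.
2. If Claim 4 gives some $v\in S$ a smaller out-neighborhood than its current one, make that replacement. Otherwise stop.

The graph stays $\gamma$-almost navigable. Each replacement reduces the number of edges, so there are fewer than $n^2$ replacements.

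Consider the final graph. If $h=0$, it has no edges. Otherwise every $v\in S$ satisfies
$$h\le\deg(v)\le h-1+\max\{0,|U_{S,v}|-b\}.$$
Hence $|U_{S,v}|\ge b+1$ and $\deg(v)\le h-1+|U_{S,v}|-b$. Summing the first inequality over $S$ gives $n-h\ge h(b+1)$, that is, $n\ge h(b+2)$. Since $b+2>\varepsilon(n-1)+1\ge\varepsilon n$, we get $h<1/\varepsilon$, so $h\le K$.

By maximality of $h$, nodes outside $S$ have out-degree at most $h$. The number of edges is therefore at most
$$\big[h(h-1)+(n-h)-hb\big]+(n-h)h=n+h(n-2-b)\le n+K\gamma(n-1),$$
where the last step uses $b+1>\varepsilon(n-1)$. This is at most $nD(\gamma)$. ∎

All of our hard instances are perturbations of a regular simplex, a standard device also used in [20].

**Claim 5.** *Given scores $\xi(u,v)\in[0,1]$ for the unordered pairs of an $n$-element set, there are points in $\mathbb R^n$ with squared distances $2+2\xi(u,v)/n$.*

*Proof.* The symmetric matrix with unit diagonal and off-diagonal entries $-\xi(u,v)/n$ is diagonally dominant. It is therefore positive semidefinite, and any vectors having it as their Gram matrix will do. ∎

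With random scores, no choice of $S$ produces an unusually small cell.

**Claim 6.** *Let $F\subseteq P'$ with $|P'|\le n$. The pairs of $P'$ can be given distinct scores in $(\frac13,\frac23)$ so that, for all $v\in S\subseteq P'$ and both $R\in\{F,P'\}$,*
$$|U_{S,v}\cap R|\ge|R|/|S|-4\sqrt{n\ln n}.$$

*Proof.* Draw the scores independently and uniformly. Fix $R$, $S$ and $v$, and let $j=|S|$. For $r\in R\setminus S$, the events $r\in U_{S,v}$ depend on disjoint sets of scores, and each has probability $1/j$. So $|U_{S,v}\cap R|$ is binomial with mean between $|R|/j-1$ and $n/j$. It falls $3\sqrt{n\ln n}$ below its mean with probability at most $n^{-9j/2}$. There are at most $n^j$ pairs $(S,v)$ with $|S|=j$, and $2\sum_{j\ge1}n^{-7j/2}<1$. ∎

*Proof of Theorem 1(b).* Here $K\ge1$ and $K\varepsilon<1$. Take $n$ large and let $P=P'\cup\{z\}$, where $|P'|=n-1$. Apply Claim 6 with a set $F\subseteq P'$ of size $\lceil(K-1)(\varepsilon n+5\sqrt{n\ln n})\rceil$. Give $z$ distinct scores, above $\frac23$ to the points of $F$ and below $\frac13$ to the points of $P'\setminus F$. Realize the scores using Claim 5.

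Suppose $v\in P'$ has out-degree at most $K-1$. Let $S$ consist of $v$ and its out-neighbors in $P'$.

- If $z$ is not an out-neighbor, then $|S|\le K$ and $v$ misses $U_{S,v}\cap P'$. This set has size at least $(n-1)/K-4\sqrt{n\ln n}>\varepsilon n$.
- If $z$ is an out-neighbor, then $|S|\le K-1$. The edge to $z$ covers nothing in $F$, so $v$ misses $U_{S,v}\cap F$. This set also has more than $\varepsilon n$ points.

Thus every node of $P'$ needs out-degree at least $K$.

The point $z$ is the nearest neighbor of each $r\in P'\setminus F$, so it can cover $r$ only with a direct edge. It therefore needs out-degree at least $n-1-|F|-\varepsilon n=(1-K\varepsilon)n-o(n)$. The average out-degree is at least $K+1-K\varepsilon-o(1)=D(\gamma)-o(1)$. ∎

The leading constant stays optimal when $\varepsilon$ shrinks with $n$. Claim 6 with $P'=P$ forces every out-degree to be at least $1/(\varepsilon+4\sqrt{\ln n/n})-1$. This is $(1-o(1))/\varepsilon$ whenever $\sqrt{\log n/n}\ll\varepsilon\ll1$.

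### 2.2 Almost Navigable Graphs in Optimal Time

**Theorem 2 (restated).** *For $\delta\le\frac12$, average out-degree $O(1/\varepsilon)$ is achievable with probability at least $1-\delta$ in time $O\left(\frac{nT}\varepsilon\log\frac1{\varepsilon\delta}\right)$.*

We first record what is possible when a $\log n$ factor is affordable. The following is the algorithm of [2], with different parameters and a cheaper last step.

**Proposition 7.** *For $\eta\in(0,1]$, a $\gamma$-almost navigable graph of average out-degree at most $\lceil(1+\eta)/\varepsilon\rceil$ can be built in time $O\left(\frac{nT\log(n/\delta)}{\eta^3\varepsilon}\right)$, with probability at least $1-\delta$.*

*Proof.* Let $k=\lceil(1+\eta)/\varepsilon\rceil$ and $w=\lceil36\ln(n/\delta)/(\eta^2\varepsilon)\rceil$. While at least $k$ nodes are unfinished, form as many disjoint groups of $k$ unfinished nodes as possible and draw $w$ fresh uniform targets. For each node $v$ of a group $S$, count the sampled targets whose nearest point in $S$ is $v$. If the count is at most $\varepsilon w/(1+\eta/2)$, finish $v$ with out-neighborhood $S\setminus\{v\}$. Once the unfinished set $S$ has fewer than $k$ nodes, connect each $v\in S$ to $S\setminus\{v\}$ and to $U_{S,v}$. In total there are at most $(k-1)n+n$ edges.

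Each group leaves fewer than $(1+\eta/2)/\varepsilon\le(1-\eta/4)k$ nodes unfinished, and the groups contain at least half of the unfinished nodes. So each round finishes at least an $\eta/8$ fraction of them. The total number of node tests is at most $\min\{8n/\eta,n^2\}$, which gives the time bound.

The nodes of the last step miss nothing. Any other node misses $|U_{S,v}|$ targets, which is allowed if $|U_{S,v}|+1\le\varepsilon n$. If this inequality fails, the count has mean above $\varepsilon w$. Since $1/(1+\eta/2)\le1-\eta/3$, the node then passes its test with probability at most $e^{-\eta^2\varepsilon w/18}\le\delta/n^2$. A union bound over the tests completes the proof. ∎

If $\varepsilon\delta<n^{-1/10}$ or $n$ is bounded by a constant, then $\log(n/\delta)=O(\log\frac1{\varepsilon\delta})$, and Proposition 7 already gives Theorem 2. For the rest of this subsection we assume that $n$ is large and
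$$\varepsilon\delta\ge n^{-1/10}.\tag{1}$$

*Hub Sets.* For $H\subseteq P$, let $d(H,r)=\min_{u\in H}d(u,r)$, with $d(\emptyset,r)=\infty$. Define
$$f_H(v)=\tfrac1n\,\big|\{r\in P: d(v,r)<d(H,r)\}\big|.$$
Enlarging $H$ cannot increase $f_H$.

Let $G_H$ be the graph in which every node $v$ points to $H\setminus\{v\}$, and every $v\in H$ also points to its cell $U_{H,v}$. It has at most $n(|H|+1)$ edges and takes time $O(n|H|T)$ to build. Nodes of $H$ miss nothing, and a node $v\notin H$ misses $nf_H(v)-1$ targets. Hence $G_H$ is $\gamma$-almost navigable whenever $f_H(v)\le\varepsilon$ for all $v$.

We need a subroutine that finds hubs for a given subset of the nodes. The next lemma is a deterministic implementation of the stable lotteries of [7] and the iterated rounding of [13]. We include the proof because we need its running time.

**Lemma 8.** *Given $X\subseteq P$, a multiset $W$ of $s$ targets and a power of two $k$, one can deterministically find $H\subseteq X$ with $|H|\le6k$ such that each $v\in X$ has $d(v,r)<d(H,r)$ for at most $8s/k$ targets $r\in W$. The time is $O(|X|\,s\,(T+k\log n))$.*

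*Proof.* Assume $X\ne\emptyset$, and sort $X$ by distance from each $r\in W$. We first describe one *stage*, whose inputs are a nonempty multiset $V\subseteq W$ and an integer $\ell\ge1$.

Give every $v\in X$ weight $1$, and perform $R=2\ell\lceil\log_2n\rceil$ rounds. In round $t$, let $\nu_t$ be the distribution proportional to the weights. For $r\in V$, let $\theta_t(r)$ be the smallest radius for which the closed ball around $r$ has $\nu_t$-mass at least $1/\ell$. Let $g_t(v)$ be the fraction of $r\in V$ with $d(v,r)<\theta_t(r)$. Multiply the weight of $v$ by $1+g_t(v)$.

The corresponding open balls have mass below $1/\ell$, so the total weight grows by a factor of at most $1+1/\ell$ per round. Since $1+g\ge2^g$ on $[0,1]$, every $v\in X$ satisfies
$$\sum_tg_t(v)\le\log_2n+(R/\ell)\log_2e\le2R/\ell.$$
Let $\theta(r)$ be a median of $\theta_1(r),\dots,\theta_R(r)$. It has two properties.

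1. Each $v\in X$ has $d(v,r)<\theta(r)$ for at most $4|V|/\ell$ targets $r\in V$, because each such target is counted by $g_t(v)$ in at least $R/2$ rounds.
2. The average of the $\nu_t$ gives mass at least $1/(2\ell)$ to the closed ball of radius $\theta(r)$ around each $r\in V$.

Say that $u$ *serves* $r$ if $d(u,r)\le\theta(r)$. By property 2, for any submultiset of $V$, some $u\in X$ serves at least a $1/(2\ell)$ fraction of it. So $3\ell$ greedy choices leave at most $e^{-3/2}|V|\le|V|/4$ targets unserved. The stage adds these choices to $H$. It takes time $O(|X|s\ell\log n)$.

Run stages $j=0,\dots,\log_2k$, with $\ell=k/2^j$ and with $V$ the targets not served in earlier stages. Stop early if none remain. Then $|H|\le6k$, and stage $j$ has $|V|\le s/4^j$. If $r$ is served in stage $j$ and $d(v,r)<d(H,r)$, then $d(v,r)<\theta(r)$ in that stage. By property 1, the number of targets with $d(v,r)<d(H,r)$ is at most
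$$\sum_{j=0}^{\log_2k}\frac{4s}{2^jk}+\frac s{4k^2}\le\frac{8s}k.\qquad∎$$

Choose a power of two $k\in[64/\varepsilon,128/\varepsilon)$ and put $L=(6k+2)\ln n$. Let $W$ consist of $\lceil32L/\varepsilon\rceil$ independent uniform targets. Write $\mathrm{Hubs}(X)$ for the output of Lemma 8 with this $W$ and $k$. One call takes time $O(|X|T\varepsilon^{-3}\log^2n)$.

If $f_H(v)>\varepsilon/4$, then the corresponding fraction of $W$ is at most $\varepsilon/8$ with probability at most $e^{-L}$. There are at most $n^{6k+1}$ pairs $(H,v)$ with $1\le|H|\le6k$. So, with probability at least $1-1/n$, the sample $W$ is *good*, meaning that
$$f_{\mathrm{Hubs}(X)}(v)\le\varepsilon/4\quad\text{for all }X\subseteq P\text{ and all }v\in X.\tag{2}$$

*Overlooked Nodes.* The next lemma replaces the union bound over nodes. It concerns hubs that are fitted to a random part of a set $B$, and its bound does not depend on $|B|$.

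**Lemma 9.** *Fix $B\subseteq P$ and $p\le\frac12$. Let $X\subseteq P$ be a random set such that the events $v\in X$, for $v\in B$, are independent and each has probability at least $1-p$. Let $H$ be any function of $X$ with $f_H(v)\le\varepsilon/4$ for all $v\in X$. Then the probabilities $q_v=\Pr[f_H(v)>\varepsilon]$ satisfy*
$$\sum_{v\in B}q_v^3\le80\sqrt p\;\varepsilon^{-5/2}.$$

We use the contraction lemma [17, Lemma 26.9]. It states that if $\mathcal A\subset\mathbb R^m$ is finite, $\phi$ is $\lambda$-Lipschitz and the $\sigma_i$ are independent uniform signs, then
$$\mathbb E\max_{a\in\mathcal A}\sum_i\sigma_i\phi(a_i)\le\lambda\,\mathbb E\max_{a\in\mathcal A}\sum_i\sigma_ia_i.$$
We then average a one-dimensional estimate over the targets, much as one averages over voters in work on approximately dominating sets in elections [5]; see also [3].

*Proof.* Define signs $\sigma_v$ for $v\in B$ as follows. If $v\in X$, use a fresh coin to set $\sigma_v=-1$ with probability $1/(2\Pr[v\in X])$. In all other cases set $\sigma_v=1$. These signs are independent and uniform, and $\sigma_v=-1$ implies $v\in X$.

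Let $\phi$ equal $0$ up to $\varepsilon/4$, equal $1$ from $\varepsilon$ on, and be linear in between. It is $\frac4{3\varepsilon}$-Lipschitz, and $\phi(f_H(v))=0$ whenever $\sigma_v=-1$. Thus, for any fixed $Y\subseteq B$,
$$\sum_{v\in Y}q_v\le\mathbb E\sum_{v\in Y}\sigma_v\phi(f_H(v))\le\mathbb E\max_{H'\subseteq P}\sum_{v\in Y}\sigma_v\phi(f_{H'}(v))\le\frac4{3\varepsilon}\,\mathbb E\max_{H'\subseteq P}\sum_{v\in Y}\sigma_vf_{H'}(v).$$
By the definition of $f_{H'}$,
$$\sum_{v\in Y}\sigma_vf_{H'}(v)=\frac1n\sum_{r\in P}\ \sum_{v\in Y:\ d(v,r)<d(H',r)}\sigma_v.$$
For each $r$, the inner sum runs over a prefix of $Y$ ordered by distance from $r$, and this order does not depend on $H'$. The inner sum is therefore at most the maximum of a simple random walk of length $|Y|$. By Doob's $L^2$ inequality, that maximum has expectation at most $2\sqrt{|Y|}$. We obtain
$$\sum_{v\in Y}q_v\le\frac{3\sqrt{|Y|}}\varepsilon.$$

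Apply this with $Y$ equal to the $j$ nodes of $B$ with the largest $q_v$. It shows that the $j$-th largest value is at most $3/(\varepsilon\sqrt j)$. We also have $q_v\le\Pr[v\notin X]\le p$. Hence
$$\sum_{v\in B}q_v^3\le\sqrt p\sum_{j\ge1}\Big(\frac3{\varepsilon\sqrt j}\Big)^{5/2}\le80\sqrt p\;\varepsilon^{-5/2},$$
using $\sum_jj^{-5/4}\le5$. ∎

The algorithm combines Lemma 9 with a sequential test that quickly discards most nodes, in the spirit of elimination methods for bandits [11].

> **Algorithm 1: Hub-based construction**
>
> **Input:** $P$, $d$, $\gamma$, $\delta$ satisfying (1).
>
> 1. Set $p=\varepsilon^5(\delta/160)^2$, $\;w=\lceil\frac8\varepsilon\ln\frac9{\varepsilon p}\rceil$ and $w'=w+\lceil\frac{36}\varepsilon\ln n\rceil$. Draw $W$.
> 2. Draw $\lceil\sqrt n\rceil$ independent uniform points to form $X_0$. Let $H_0=\mathrm{Hubs}(X_0)$, and store $d(H_0,r)$ for all $r\in P$.
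> 3. For $j=1,2,3$:
>    - Test each $v\in P$ with fresh randomness, as follows. Draw up to $w'$ uniform targets, one at a time, and call a target $r$ a *hit* if $d(v,r)<d(H_0,r)$. Discard $v$ as soon as, for some $i\ge w$, the first $i$ draws contain at most $\varepsilon i/2$ hits.
>    - Let $X_j$ be the set of nodes not discarded in this pass, and let $H_j=\mathrm{Hubs}(X_j)$.
> 4. Return $G_H$ for $H=H_0\cup H_1\cup H_2\cup H_3$.

*Proof of Theorem 2.* The output has average out-degree at most $24k+1=O(1/\varepsilon)$.

*Correctness.* Condition on a good $W$ and on $H_0$, and let $B=\{v:f_{H_0}(v)>\varepsilon\}$. In one pass, a node of $B$ is discarded with probability at most
$$\sum_{i\ge w}e^{-\varepsilon i/8}\le\frac9\varepsilon e^{-\varepsilon w/8}\le p,$$
independently of the other nodes. By (2), Lemma 9 applies to each pair $(X_j,H_j)$. The sets $H_1,H_2,H_3$ are independent and identically distributed.

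If $f_H(v)>\varepsilon$, then $v\in B$ and $f_{H_j}(v)>\varepsilon$ for $j=1,2,3$. The probability that such a node exists is at most $\sum_{v\in B}q_v^3\le\delta/2$. If none exists, $G_H$ is $\gamma$-almost navigable.

*Runtime.* We have $w=O(\frac1\varepsilon\log\frac1{\varepsilon\delta})$ and, by (1), $w'=O(\frac1\varepsilon\log n)$. Let $A=\{v:f_{H_0}(v)>\varepsilon/4\}$.

We first show that $A$ is small. Fix a set $H'$ for which more than $L\sqrt n$ nodes have $f_{H'}>\varepsilon/4$. The sample $X_0$ avoids all of these nodes with probability at most $e^{-L}$. If $W$ is good, then $X_0$ avoids $A$, by (2). A union bound over the at most $n^{6k}$ possible values of $H_0$ shows that $|A|\le L\sqrt n$, except with probability $O(1/n)$.

Now condition on $H_0$. A node outside $A$ survives draw $i\ge w$ with probability at most $e^{-\varepsilon i/12}$. It therefore enters $X_j$ with probability at most $n^{-3}$, so $X_1,X_2,X_3\subseteq A$ except with probability $3/n^2$. Its test also uses at most $w+13/\varepsilon$ draws in expectation.

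There are at most $3n$ tests of nodes outside $A$. They are independent, and each uses at most $w'$ draws. By Hoeffding's inequality [12], their total exceeds its mean by $n/\varepsilon$ with probability $e^{-\Omega(n/\log^2n)}$. The tests of nodes in $A$ use at most $3|A|w'=o(n)$ draws. Each draw costs one distance evaluation, so testing takes time $O(nwT)$.

By (1), the four calls to $\mathrm{Hubs}$ take time
$$O(L\sqrt n\,T\varepsilon^{-3}\log^2n)=O(Tn^{9/10}\log^3n)=O(nT).$$
Storing the values $d(H_0,r)$ and building $G_H$ take time $O(nT/\varepsilon)$.

Thus, except with probability $O(1/n)$, the sample $W$ is good and the total time is $O(nwT)$. We abort if this time budget is exceeded. Since $\delta\ge n^{-1/10}$ and $n$ is large, the overall failure probability is at most $\delta/2+O(1/n)\le\delta$. ∎

The output of Algorithm 1 also has a search guarantee, which almost navigable graphs lack in general [2, Lemma 4]. Start greedy search at $v\notin H$, with a query $r\in P$ such that $d(H,r)<d(v,r)$. The search moves to the hub nearest $r$, and that hub either equals $r$ or points to it. So from every non-hub start, at least $\gamma n$ of the queries in $P$ are found within two hops. This does not give sublinear query time, since a hub's cell may be large.

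### 2.3 Lower Bounds on Construction Time

**Theorem 3 (restated).** *In the parameter ranges of Section 1.2, (a) average out-degree $\Delta\le n/64$ requires $\Omega(\min\{n^2,\frac n\varepsilon\log\frac1{\varepsilon\delta}\})$ queries, and (b) if also $\Delta\le(2-\eta)/\varepsilon$, then $\Omega_\eta(\min\{n^2,\frac n\varepsilon\log\frac n\delta\})$ queries are required.*

Both proofs hide a few *special* nodes among ordinary ones. Let $P=\{1,\dots,n\}$. We draw an $n\times n$ matrix $Z$ with entries in $\{0,\dots,M\}$ and independent rows. The row of an ordinary node is zero. We regard a node's hidden status as part of its row. Fix distinct tie-breakers $\tau_{uv}\in(0,1)$ for the unordered pairs, and apply Claim 5 to the scores
$$\xi(u,v)=\frac{M-\max\{Z_{uv},Z_{vu}\}+\tau_{uv}}{M+1}.$$
Larger entries mean smaller distances. In particular:

> $(\ast)$ Suppose $r\ne a$ is ordinary and is not an out-neighbor of $a$. If $Z_{ar}>Z_{ur}$ for every out-neighbor $u$ of $a$, then $a$ misses $r$.

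By averaging over the algorithm's coins, it suffices to show that every deterministic algorithm fails on the random instance with probability greater than $\delta$. We may assume that it always outputs at most $n\Delta$ edges. We let a query to $d(u,v)$ reveal both $Z_{uv}$ and $Z_{vu}$, so at most $2Q$ entries are revealed.

The *transcript* of queries and answers determines the output. The event that a given transcript occurs is an intersection of conditions on individual rows. Therefore the rows remain independent given the transcript, and each is conditioned only on its own revealed entries.

*Proof of Theorem 3(a).* We may assume $\varepsilon\ge1/n$. Indeed, decreasing $\varepsilon$ only makes the task harder, and at $\varepsilon=1/n$ the claimed bound is already $\Omega(n^2)$. Suppose that
$$Q\le\min\Big\{\frac{n^2}{256},\ \frac n{1024\,\varepsilon}\ln\frac1{\varepsilon\delta}\Big\}.$$
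Set $\rho=16\varepsilon$, $\pi=1/(320\rho n)$ and $q=16Q/n$. Then $q\le n/16$ and $(1-\rho)^q\ge e^{-2\rho q}\ge\sqrt{\varepsilon\delta}$.

Take $M=1$. Each node is special with probability $\pi$, and a special row has independent Bernoulli$(\rho)$ entries. A special row $a$ *blocks* column $a$ and every column in which it has a $1$. Ordinary rows block nothing. In expectation, each row blocks at most $\pi(1+\rho n)\le1/160$ columns.

Call a node *quiet* if its out-degree is at most $n/8$, at most $q$ entries of its row were revealed, and all of those entries were zero. By Markov's inequality, with probability at least $0.95$ the non-quiet rows block at most $n/8$ columns. Condition on a transcript and on values of the non-quiet rows for which this holds.

At most $n/8$ nodes have a revealed $1$, since each such node blocks its own column. By counting edges and revealed entries, each of the other two conditions for being quiet also fails for at most $n/8$ nodes. So at least $n/2$ nodes are quiet.

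A quiet row with $j\le q$ revealed zeros is special with conditional probability
$$\frac{\pi(1-\rho)^j}{\pi(1-\rho)^j+1-\pi}\in\big[\pi\sqrt{\varepsilon\delta},\ \pi\big].$$
Hence some quiet node is special with probability at least
$$1-\exp\big(-\sqrt{\delta/\varepsilon}\,/10240\big)\ge1-e^{-4\delta}\ge2\delta,$$
where we used that $\varepsilon$ is small and $\delta\le\frac13$.

Condition on the first such node $a$, in index order. Earlier quiet rows block nothing. Each later quiet row still blocks at most $1/160$ columns in expectation. With probability at least $0.95$, these rows together block at most $n/8$ columns. Condition on such values for them.

Exclude the columns blocked by rows other than $a$, the out-neighbors of $a$, the columns revealed in row $a$, and $a$ itself. At least $n-3n/8-q-1\ge n/2$ columns remain. In these columns, row $a$ has independent Bernoulli$(\rho)$ entries. The number of ones has mean at least $8\varepsilon n\ge8$, so it exceeds $\varepsilon n$ with probability at least $1-e^{-49/16}>0.95$. By $(\ast)$, each such one is a target that $a$ misses.

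The algorithm therefore fails with probability at least $0.95^3\cdot2\delta>\delta$. ∎

For part (b), we arrange that every small out-neighborhood is wrong for some type of special node. The types come from a truncated version of the cyclic elections that give the factor-$2$ lower bound for stable committees [4, 13]; see also [10]. We add random erasures to hide the types.

*Proof of Theorem 3(b).* If $\varepsilon\delta\le n^{-1/10}$, then $\ln(n/\delta)\le11\ln\frac1{\varepsilon\delta}$ and part (a) applies. Otherwise $\varepsilon,\delta>n^{-1/10}$, and it suffices to prove $Q=\Omega_\eta(\frac n\varepsilon\ln n)$. Asymptotic notation below treats $\eta$ as fixed.

Let $\zeta=\eta/20$, $t=\lceil1/\zeta\rceil$ and $m=\lfloor2(1-4\zeta)/\varepsilon\rfloor$. For $\varepsilon\le2\zeta$ we have $m\ge2(1-5\zeta)/\varepsilon$. Consequently
$$1/\varepsilon\le m\le2n^{1/10}\qquad\text{and}\qquad\Delta\le(1-5\zeta)m.$$
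Suppose that $Q\le\frac{\zeta^2}{16\ln(1/\zeta)}\cdot\frac{n\ln n}\varepsilon$.

*The instance.* Partition the columns into blocks $B_{x,y}$, indexed by $(x,y)\in\mathbb Z_m\times\mathbb Z_t$, each of size at least $\lfloor n/(mt)\rfloor$. Each node is special with probability $n^{-1/4}$. A special node receives a uniform *type* $(x,y)$. We call $x$ the *class* of the type, and also of the block $B_{x,y}$.

Take $M=2t$. In a column of $B_{x',y'}$, a row of type $(x,y)$ has nominal entry
$$\begin{cases}2t-((y-y')\bmod t)&\text{if }x'=x,\\ t-((y-y')\bmod t)&\text{if }x'=x-1,\\0&\text{otherwise.}\end{cases}$$
Each entry is then independently *erased*, that is, set to zero, with probability $\zeta$.

Let $\mathcal E$ be the event that there are at most $2n^{3/4}$ special nodes and that no row has more than a $2\zeta$ fraction of any block erased. Blocks have size $\Omega(n^{9/10})$, so Chernoff and union bounds give $\Pr[\mathcal E]=1-o(1)$. We do not condition on $\mathcal E$.

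*Many nodes are poorly examined.* Put $q=2Q/(\zeta n)$. Now call a node *quiet* if its out-degree is at most $(1-\zeta)m$, at most $q$ entries of its row were revealed, and all of those entries were zero.

The degree condition holds for at least $4\zeta n$ nodes, by Markov's inequality. The second condition fails for at most $\zeta n$ nodes. With probability $1-o(1)$, the transcript shows nonzero entries in at most $\zeta n$ rows. Condition on such a transcript, so that at least $2\zeta n$ nodes are quiet.

The undirected graph induced on the quiet nodes has average degree at most $2m$. By Turán's theorem, it has an independent set $I$ of size at least $2\zeta n/(2m+1)$. Condition also on all rows outside $I$. This fixes the status and type of every out-neighbor of every node in $I$.

*Each node of $I$ has a bad type.* Fix $a\in I$. Call $x$ a *gap* if $a$ has no special out-neighbor of class $x-1$ and at most one of class $x$. Suppose $z_0$ classes contain no special out-neighbor of $a$, and $z_2$ classes contain at least two. Then $\deg(a)\ge m-z_0+z_2$, so the number of gaps is at least $z_0-z_2\ge\zeta m$.

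Each revealed entry of row $a$ lies in a block of class $x-1$ or $x$ for exactly two values of $x$. So for some gap $x$, the number $j$ of revealed entries in those two classes satisfies
$$j\le\frac{2q}{\zeta m}\le\frac{\ln n}{4\ln(1/\zeta)}.$$
Let $(x,y)$ be the type of the special out-neighbor of class $x$, taking $y$ arbitrary if there is none. We call $(x,y-1)$ the *bad type* of $a$.

The prior probability that $a$ has this type is $n^{-1/4}/(mt)$. Under this type, its revealed entries are all zero with probability $\zeta^j\ge n^{-1/4}$. By Bayes' rule, $a$ has its bad type with conditional probability at least $n^{-1/2}/(mt)$.

These events are independent over $a\in I$, and their probabilities sum to $\Omega(\sqrt n/m^2)=\Omega(n^{3/10})$. So, with probability $1-o(1)$, some $a\in I$ has its bad type and $\mathcal E$ holds.

*A bad type causes failure.* Consider a column in $B_{x,y'}$ or $B_{x-1,y'}$ with $y'\ne y$. There, the nominal entry of $a$ exceeds that of type $(x,y)$ by one. No out-neighbor has a type of class $x-1$. Types of class $x+1$ have entries at most $t$ in blocks of class $x$, and zero in blocks of class $x-1$. All other out-neighbors have entry zero in both.

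By $(\ast)$, the node $a$ therefore misses this column unless the entry is erased, the column is a special node, or the column is an out-neighbor of $a$. Under $\mathcal E$, the number of targets it misses is at least
$$2(t-1)(1-2\zeta)\Big\lfloor\frac n{mt}\Big\rfloor-2n^{3/4}-m\ \ge\ \frac{1-3\zeta}{1-4\zeta}\,\varepsilon n-o(\varepsilon n)\ >\ \varepsilon n.$$
So the algorithm fails with probability $1-o(1)>\delta$. ∎

## 3 Discussion

We have determined the limiting worst-case degree of $\gamma$-almost navigable graphs for every $\gamma\in(0,1)$. For $\gamma$ near $1$, we have also determined the number of distance queries needed to come within a large constant factor of $1/(1-\gamma)$.

Several questions remain. The degree constant in Theorem 2 is large, about $3000$ as written, and we have neither optimized it nor tested the algorithm on data. Theorem 3(b) shows that it cannot go below $2$, and the smallest constant compatible with linear time is unknown. Our hard instances have dimension $n$, much higher than those of [20], and Theorem 3 concerns only black-box access. It therefore leaves open whether algorithms that use coordinates can be faster. Finally, the sharp constant in the degree is still unknown for $\varepsilon=O(\sqrt{\log n/n})$, a range that includes full navigability.
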